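# Sparse MIMO Radar Sensing by Matrix Completion Without the Hankel Constraint: How Many Antennas Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A MIMO array with $M_t$ transmitters and $M_r$ receivers reveals at most $M_tM_r$ anti-diagonals of an $n\times n$ Hankel matrix. The holes are often filled by singular value thresholding, which ignores the Hankel structure. We analyze this procedure on the sampling pattern that a random MIMO array actually produces. A fixed matrix of rank $r$ and coherence $\mu$, Hankel or not, is recovered exactly once $M_tM_r\gtrsim\mu r\log^2n/\log(2\mu r)$ and $M_t,M_r\gtrsim\log n$, provided its singular spaces carry less energy near the ends of the aperture than in the interior. Consequently, $P\ge n^{\varepsilon}$ separated off-grid targets require $\Theta(\sqrt{P\log n})$ randomly placed physical antennas. The energy condition has a sharp constant. Without it, a perfectly incoherent scene can require $M_tM_r\gtrsim P^2$. An error bound for dithered one-bit data also follows.

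## I. Introduction

Automotive radars obtain large apertures cheaply by pairing transmitters with receivers. Each pair acts as a virtual antenna at the sum of the two positions. The holes of the virtual array can then be filled by completing a low-rank Hankel matrix [1], [2]. Eamaz, Yeganegi, Hu, Sun and Soltanalian [1] do this from one-bit data. They run singular value thresholding (SVT) [3] with no Hankel constraint and average the output along anti-diagonals. Their theorem, however, assumes uniformly sampled entries. The radar observes whole anti-diagonals, and its entire pattern is determined by $M_t+M_r$ numbers. How many physical antennas does this unstructured completion need?

For independently sampled entries, the lower bound of order $\mu rn\log n$ of Candès and Tao [4] was recently attained by Hariri [5] and by Yan et al. [6]. For independently sampled coefficients, with the Hankel constraint imposed, Chen and Chi [7] need order $\mu r\log^4n$ samples, and Li, Lu and You [8] need order $\mu r\log^2n$. None of these results allows the dependence between virtual antennas.

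That dependence has been handled for targets on a grid. Rossi, Haimovich and Eldar [9], following Hügel, Rauhut and Strohmer [10], recover $P$ targets on a grid of size $G$ by $\ell_1$ minimization when $M_tM_r\gtrsim P\log^2G$. Matrix completion on a prescribed pattern can be certified by a spectral gap [11], but this requires a stronger form of incoherence and order $\mu^2r^2$ entries per row.

Here we show that, for polynomially large rank, the MIMO pattern performs as well as independent entries up to a constant factor. To our knowledge, this is the first exact completion guarantee for this pattern that is linear in the rank. For separated targets, it removes the grid from [9] and, when $P\ge n^\varepsilon$, also one logarithm. We follow the trace-moment scheme of [4], as organized in [5]. The main new step shows that each independent cycle in the transmitter–receiver graph costs only one factor of $\mu r$. Three examples then establish the limits of the guarantee.

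*Notation:* We write $[n]=\{0,\dots,n-1\}$, where $n\ge2$, and $(x)^+=\max(x,0)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\star$, and $\langle A,B\rangle=\operatorname{tr}(A^*B)$. A partial permutation is a 0–1 matrix with at most one 1 in each row and column. The imaginary unit is $\mathrm j$, and logarithms are natural.

## II. Array Completion From the MIMO Sampling Pattern

We first describe the array and the completion program, and then state the guarantees.

### A. Radar Sensing With a Random MIMO Array

The response of a half-wavelength uniform array to $P$ far-field targets is

$$x_k=\sum_{p=1}^Pc_pe^{2\pi\mathrm jf_pk},\qquad f_p=\tfrac12\sin\theta_p,\qquad k\in[2n-1],\tag{1}$$

with arbitrary nonzero amplitudes $c_p$. The *spacing* of the scene is the smallest distance modulo 1 between two of the $f_p$. For $P\le n$ distinct frequencies, the Hankel matrix $X=[x_{i+j}]_{i,j\in[n]}$ has rank $P$. Its $k$-th anti-diagonal has $w_k=\min(k+1,2n-1-k)$ entries.

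Let the transmit positions $t_1,\dots,t_{M_t}$ and receive positions $\rho_1,\dots,\rho_{M_r}$ be independent and uniform on $[n]$. The virtual array and the observed entries are

$$\Omega'=\{t_a+\rho_b\},\qquad\Omega=\{(i,j):i+j\in\Omega'\}.$$

### B. Completion Without the Hankel Constraint

Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. SVT with threshold $\tau$ is an iteration for solving [3]

$$\underset{Z\in\mathbb C^{n\times n}}{\text{minimize}}\ \ \Phi(Z)=\|Z\|_\star+\frac{\|Z\|_{\rm F}^2}{2\tau}\qquad\text{subject to}\quad\mathcal P_\Omega Z=\mathcal P_\Omega X.\tag{2}$$

We allow $\tau=\infty$, which is nuclear norm minimization.

In the one-bit model of [1], the real and imaginary parts of each $x_k$ lie in $[-\Delta/2,\Delta/2]$. Both parts of every observed entry are compared with independent uniform dithers on this interval. To reconstruct, choose for each $k\in\Omega'$ any value $\tilde x_k$ in this range that agrees with all comparisons on anti-diagonal $k$. Let $\hat X$ minimize the nuclear norm subject to $\hat X_{ij}=\tilde x_{i+j}$ on $\Omega$. Let $\hat x_k$ be the average of its $k$-th anti-diagonal.

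### C. Guarantees for Exact and One-Bit Recovery

Now let $X=U\Sigma V^*$ be the compact singular value decomposition of any $n\times n$ matrix of rank $r\ge1$.

**Definition 1.** The *coherence* $\mu$ is the least number such that every row of $U$ and of $V$ has squared length at most $\mu r/n$.

Virtual antennas are scarce near the ends of the aperture, so a second property is needed.

**Definition 2.** For $0<\delta<1/2$, let $n_0=\lfloor\delta n\rfloor$. Let $J$ consist of the first $n_0$ and last $n_0$ indices of $[n]$, and let $\Pi$ be the coordinate projection onto $J$. The matrix $X$ satisfies the *$(\delta,\gamma)$-edge condition* if

$$\|\Pi u\|_2^2\le\gamma\|(I-\Pi)u\|_2^2$$

for every $u$ in the range of $U$ or of $V$.

**Theorem 1.** *Let $X$ satisfy the $(\delta,\gamma)$-edge condition with $0\le\gamma<1$, and fix $\tau\ge\|X\|/(1-\gamma)$. There is a constant $C=C(\delta,\gamma)$ with the following property. If*

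$$\min(M_t,M_r)\ge C\log n,\qquad M_tM_r\ge C\,\frac{\mu r\log^2n}{\log(2\mu r)},\tag{3}$$

*then, with probability at least $1-n^{-3}$, $X$ is the unique solution of (2). On the same event, for every matrix $Z$ and every $k$,*

$$\Big|\sum_{i+j=k}(Z-X)_{ij}\Big|\le C\Big(\|\mathcal P_\Omega(Z-X)\|_\star+\big(\Phi(Z)-\Phi(X)\big)^+\Big).\tag{4}$$

The proof is in Appendix A. For $\mu r\ge n^\varepsilon$, condition (3) can be met with $M_tM_r=O(\varepsilon^{-1}\mu r\log n)$. The pattern then has $O(\varepsilon^{-1}\mu rn\log n)$ entries, the optimal order for independent sampling.

For an array without MIMO structure, the same method gives this order at every rank and needs no edge condition.

**Theorem 2.** *Let $\Omega'$ instead consist of $M_0$ independent uniform points of $[2n-1]$. Fix any nonzero $X$ and $\tau\ge\|X\|$. If $M_0\ge C\mu r\log n$, the conclusions of Theorem 1 hold, with $C$ an absolute constant.*

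Returning to MIMO arrays, we obtain the following for radar scenes.

**Corollary 1.** *Let the scene (1) have spacing at least $\sigma/n$, where $\sigma>3$. For a constant $C=C(\sigma)$, suppose that*

$$\min(M_t,M_r)\ge C\log n,\qquad M_tM_r\ge CP\log^2n/\log(2P).$$

*For fixed $\tau\ge C\|X\|$, program (2) recovers $X$ with probability at least $1-n^{-3}$. In the one-bit model, for any $L\ge1$, with probability at least $1-n^{-3}-L^{-2}$,*

$$|\hat x_k-x_k|\le CL\Delta\sqrt{M_tM_r}\,/\,w_k\qquad\text{for all }k.$$

Both statements are proved in Appendix B. For $P\ge n^\varepsilon$ and $M_tM_r\asymp P\log n$, the one-bit error is $O(\Delta\sqrt{P\log n}/n)$ throughout the middle half of the aperture. With equally many uniformly sampled entries and fixed $\Delta$, the bound of [1], which does not use the Hankel structure, gives a root-mean-square error of order $(\log n)^{-1/5}$.

## III. Investigation of Limiting Examples

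We test the hypotheses on three families of examples, all for the random MIMO array.

**Theorem 3.**

*(a) Let $P$ divide $n$, with $4\log n\le P\le n/4$. Suppose an estimator recovers each $P$-target scene of spacing at least $4/n$ from its exact samples on $\Omega'$, with probability at least $1-n^{-3}$. Then $M_tM_r\ge P\log n$.*

*(b) For odd $P$ with $47\le P\le n$, there is a $P$-target scene with spacing $1/n$ and $\mu=1$ for which $X$ fails to solve (2) with probability at least $1-500M_tM_r/P^2$. This holds for every $\tau$, even if $Z$ is constrained to be Hankel.*

*(c) Let $\gamma>1$, $\delta\le1/4$, and let $1\le h\le n_0$ be an integer. There is a rank-one matrix with $n/(2h)\le\mu\le n/h$ that satisfies the $(\delta,\gamma)$-edge condition and fails to solve (2) with probability at least $1-2M_tM_r/\mu^2$.*

The proof is in Appendix C. Since $M_t+M_r\ge2\sqrt{M_tM_r}$, part (a) shows that the antenna count $\sqrt{P\log n}$ has the right order at this confidence level when $P\ge n^\varepsilon$. Part (b) separates MIMO arrays from independent ones: by Theorem 2, $O(P\log n)$ independent antennas recover the same scene. Part (c) shows that the constant 1 in the condition $\gamma<1$ cannot be raised.

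The obstruction in (a) is a missed residue class, and it occurs in the array of [1]. Its transmit positions $1,19,37,55,79,91$ are all $1$ modulo $6$. None of its receive positions $12,22,25,39,58,62,70,73$ is $5$ modulo $6$. That array therefore cannot see a six-target scene whose response is supported on the multiples of $6$.

## IV. Discussion

Unstructured completion obtains the full product gain $M_tM_r$ of a MIMO array under the edge condition, while coherence alone does not ensure it. The guarantee concerns a fixed matrix, and its constants are too large to certify a $6\times8$ array. Two gaps remain. For subpolynomial rank, (3) exceeds $\mu r\log n$ by the factor $\log n/\log(2\mu r)$. Spacings between $1/n$ and $3/n$ are also undecided.

## Appendix A: Proof of Theorem 1

Put $\alpha=\mu r/n\le1$. Call a matrix *flat* if it equals $FG^*$, where $F,G\in\mathbb C^{n\times r}$ have operator norm at most 1 and rows of squared length at most $\alpha$. Flatness is preserved by taking adjoints. It is also preserved by multiplication on either side by a flat matrix, a diagonal contraction or a partial permutation.

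Fix a prime $N$ with $2n<N<4n$. Regard $[n]$ as a subset of $\mathbb F=\mathbb Z/N\mathbb Z$, and pad matrices with zeros.

The first lemma extends [5, Lemma A.1] from equality constraints to arbitrary linear constraints. Its proof uses the syndrome trellis of a linear code [12].

**Lemma 1.** *Let $A_1,\dots,A_q$ be flat, and let $\mathcal C\subset\mathbb F^q$ be a subspace of codimension $c$. With $y_{q+1}=y_1$,*

$$\Big|\sum_{y\in\mathcal C}\prod_{l=1}^qA_l(y_l,y_{l+1})\Big|\le r\alpha^c.$$

*Proof.* After factoring each $A_l$, the product becomes $\operatorname{tr}\prod_lf_l(y_l)g_l(y_l)^*$. The vectors $f_l(y)\in\mathbb C^r$ satisfy $\|f_l(y)\|_2^2\le\alpha$ and $\sum_yf_l(y)f_l(y)^*\preceq I$, and so do the $g_l(y)$.

Write $\mathcal C=\{y:\sum_ly_lh_l=0\}$, where the vectors $h_l$ span $\mathbb F^c$. Set

$$\mathcal V_l=\operatorname{span}(h_1,\dots,h_l)\cap\operatorname{span}(h_{l+1},\dots,h_q).$$

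At stage $l$, draw an arc labeled $y$ from $\zeta\in\mathcal V_{l-1}$ to $\zeta'\in\mathcal V_l$ whenever $\zeta'=\zeta+yh_l$. Paths from $\mathcal V_0=\{0\}$ to $\mathcal V_q=\{0\}$ correspond bijectively to elements of $\mathcal C$.

Form block matrices $\mathsf F_l,\mathsf G_l$ with one column per arc. In $\mathsf F_l$ this column has $f_l(y)$ in block $\zeta$. In $\mathsf G_l$ it has $g_l(y)$ in block $\zeta'$. All other blocks are zero. The sum in the lemma is then the trace of the $r\times r$ matrix $\prod_l\mathsf F_l\mathsf G_l^*$.

The matrix $\mathsf F_l\mathsf F_l^*$ is block diagonal. Its block at $\zeta$ is the sum of $f_l(y)f_l(y)^*$ over arcs leaving $\zeta$, so $\|\mathsf F_l\|\le1$. If $h_l\notin\operatorname{span}(h_{l+1},\dots,h_q)$, at most one arc leaves each state, and then $\|\mathsf F_l\|\le\sqrt\alpha$. This condition holds for exactly $c$ indices.

Likewise $\|\mathsf G_l\|\le1$, with $\|\mathsf G_l\|\le\sqrt\alpha$ for the $c$ indices where $h_l\notin\operatorname{span}(h_1,\dots,h_{l-1})$. Multiplying these bounds proves the lemma. ∎

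**Avoiding the corners.** The projection onto the tangent space at $X$ is

$$\mathcal P_TZ=UU^*Z+ZVV^*-UU^*ZVV^*.$$

Let $G_U=U^*(I-\Pi)U$. The edge condition says $I-G_U\preceq\gamma G_U$, so $\|G_U^{-1}\|\le2$. Define

$$Q_U=\Pi-(I-\Pi)UG_U^{-1}U^*\Pi,\qquad\mathcal KZ=\mathcal P_TZ-Q_U(\mathcal P_TZ)Q_V^*,$$

with $Q_V$ defined in the same way. Direct multiplication gives

$$U^*Q_U=0,\qquad\Pi Q_U=\Pi,\qquad(Q_UU)^*(Q_UU)=G_U^{-1}-I\preceq\gamma I.$$

Hence:

- **(K1)** $\mathcal KZ$ vanishes on $J\times J$, and $\mathcal P_T\mathcal K=\mathcal P_T$.
- **(K2)** If $Z=UAV^*$, then $\|\mathcal KZ-Z\|\le\gamma\|Z\|$.
- **(K3)** $\mathcal K$ is a linear combination of maps $Z\mapsto AZB$, with coefficients of total modulus at most $3(1+3^2)=30$. In each map, one of $A,B$ is flat and the other is flat or a diagonal contraction.

**The sampling operator.** Set

$$\ell=\lfloor n_0/2\rfloor+1>\delta n/2,\qquad g(x)=(\ell-|x|)^+/\ell^2,\qquad t_{ij}=\lfloor i/2\rfloor+\lceil j/2\rceil.$$

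View $g$ as a function on $\mathbb F$. For $t,\rho\in\mathbb F$, define

$$(\mathcal R_{t,\rho}Z)_{ij}=n^2g(t-t_{ij})\,\mathbf 1\{i+j=t+\rho\}\,Z_{ij}.$$

If $(i,j)\in[n]^2\setminus J^2$, then $n_0\le i+j\le2n-2-n_0$. Both $t_{ij}$ and $i+j-t_{ij}$ therefore lie in $[\ell-1,n-\ell]$. Since $\sum_xg(x)=1$, property (K1) gives

$$\mathcal R_{t,\rho}\mathcal K=0\ \text{ for }(t,\rho)\notin[n]^2,\qquad\mathbb E\,\mathcal R_{t_a,\rho_b}\mathcal K=\mathcal K.\tag{5}$$

Let $\mathcal R$ be the average of the $M_tM_r$ operators $\mathcal R_{t_a,\rho_b}$. Its outputs are supported on $\Omega$. Put $\mathcal E=\mathcal K-\mathcal R\mathcal K$.

Draw $s$ transmitter–receiver label pairs $(a,b)$ independently and uniformly, and view them as the edges of a bipartite multigraph $\Gamma$. If these edges cover $v$ vertices and form $\kappa$ components, the *cycle rank* is $\beta(\Gamma)=s-v+\kappa$. Define

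$$\Psi_s(z)=\mathbb E\big[z^{\beta(\Gamma)}\,\mathbf 1\{\text{every component has at least two edges}\}\big].$$

**Lemma 2.** *Let $S$ be flat or a partial permutation. For positive integers $m,d$ and $s=2md$,*

$$\mathbb E\|\mathcal E^dS\|^{2m}\le n(480/\delta)^s\,\Psi_s(\mu r).$$

*Proof.* Bound $\|Y\|^{2m}$ by $\operatorname{tr}[(YY^*)^m]$, and expand each $\mathcal E$ as an average over label pairs. This gives an average over $\Gamma$ of terms

$$\operatorname{tr}(Y_1Y_2^*\cdots Y_{2m-1}Y_{2m}^*).$$

Each $Y_f$ results from applying $d$ operators $\mathcal K-\mathcal R_{t_a,\rho_b}\mathcal K$ to $S$. If some component of $\Gamma$ is a single edge, the expectation over positions vanishes by (5). We now bound this expectation for any fixed $\Gamma$.

*Step 1: Remove the centering.* Write each centering term $\mathcal K$ as the mean of $\mathcal R_{t',\rho'}\mathcal K$ over its own fresh pair of antennas. Expansion gives $2^s$ uncentered terms. The graph of each is obtained by detaching some edges from $\Gamma$, which cannot increase the cycle rank. Fix one term, and let $v,\kappa,\beta$ refer to its graph. By (5), its expectation is $n^{-v}$ times a sum over all position vectors $\mathbf p\in\mathbb F^v$.

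*Step 2: Separate the weights.* The function $g$ is an autocorrelation, so its Fourier coefficients on $\mathbb F$ are nonnegative and sum to $g(0)=1/\ell$. A character evaluated at $t_{ij}$ is a function of $i$ times a function of $j$.

Let $\mathcal P_k$ denote restriction to anti-diagonal $k$. It follows that $\mathcal R_{t,\rho}\mathcal K$ is a combination of maps

$$Z\mapsto\chi(t)\,\mathcal P_{t+\rho}(AZB).$$

Here $\chi$ is a character and $A,B$ are as in (K3). The coefficients do not depend on $(t,\rho)$ and have total modulus at most $30n^2/\ell\le60n/\delta$. Fix one such map for each edge.

*Step 3: Read the trace as a cycle.* Apart from the characters, the $(i_1,j_1)$ entry of $Y_f$ is a sum of path products

$$A_1(i_1,i_2)\cdots A_{d-1}(i_{d-1},i_d)\,W(i_d,j_d)\,B_{d-1}(j_d,j_{d-1})\cdots B_1(j_2,j_1).$$

The middle link $W=A_dSB_d$ is flat. Each sum $i_u+j_u$ is constrained to equal the virtual position of the corresponding edge.

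The trace joins the $2m$ paths into one cycle. Identify indices joined by diagonal links, and absorb those links into adjacent flat ones. There remain $q$ variables $y\in\mathbb F^q$, joined cyclically by $q$ flat matrices. The $s$ sums $i_u+j_u$ define a linear map $\lambda:\mathbb F^q\to\mathbb F^s$.

This map has rank at least $s-1$. The $2m$ junctions of the paths are distinct variables, because flat middle links separate them. The forms $i_1+j_1$ are sums of consecutive junction variables, so the first $2m-1$ are independent. Now add the forms $i_{u+1}+j_{u+1}$ of each path in order of increasing $u$. Since $A_u$ or $B_u$ is flat, each contains a variable absent from all earlier forms.

*Step 4: Sum over the antennas.* Let $\iota:\mathbb F^v\to\mathbb F^s$ send antenna positions to their sums along edges. The graph is bipartite, so $\iota$ has a kernel of dimension $\kappa$ and an image of codimension $\beta$. Thus $\mathcal C=\lambda^{-1}(\operatorname{im}\iota)$ has codimension at least $\beta-1$.

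For fixed $y$, we sum a character of $\mathbf p$ over the solutions of $\iota(\mathbf p)=\lambda(y)$. The result is zero if the character is nontrivial on $\ker\iota$. Otherwise it is $N^\kappa\mathbf 1\{y\in\mathcal C\}$ times a character of $y$. The latter factors over coordinates and can be absorbed into the flat links.

By Lemma 1 and $r/\alpha\le n$, each uncentered term has modulus at most

$$n^{-v}(60n/\delta)^sN^\kappa r\alpha^{\beta-1}\le n(240/\delta)^s(n\alpha)^\beta.$$

Since $n\alpha=\mu r\ge1$, summing the $2^s$ terms proves the lemma. ∎

**Lemma 3.** *Let $z,s$ be positive integers with $s\ge\log z$, and let $\Lambda\ge2$. If $\min(M_t,M_r)\ge\Lambda s$ and $M_tM_r\ge\Lambda^2zs^2/\log(2z)$, then*

$$\Psi_s(z)\le(126/\sqrt\Lambda)^s.$$

*Proof.* Compare with smaller label sets, of sizes $m_t=\lceil M_t/\Lambda\rceil$ and $m_r=\lceil M_r/\Lambda\rceil$. By symmetry, assume $m_t\le m_r$.

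An equality pattern with $v_t$ transmitters and $v_r$ receivers has probability at most $M_t^{v_t-s}M_r^{v_r-s}$. In the smaller model its probability is at least $e^{-2s}m_t^{v_t-s}m_r^{v_r-s}$, because $m(m-1)\cdots(m-v+1)\ge(m/e)^v$ for $v\le m$. If every component has at least two edges, then $v_t+v_r\le3s/2$. Therefore

$$\Psi_s(z)\le(2e^4/\Lambda)^{s/2}\,\mathbb E'z^{\beta(\Gamma)},\tag{6}$$

where $\mathbb E'$ refers to the smaller model.

Color its labels independently and uniformly with $z$ colors. All edges of a given $\Gamma$ are monochromatic with probability $z^{\kappa-v}$. Hence, if $D$ counts the monochromatic transmitter–receiver pairs,

$$\mathbb E'z^{\beta(\Gamma)}=\mathbb E\Big(\frac{zD}{m_tm_r}\Big)^s.$$

A sum $Y$ of independent $[0,1]$-valued variables with $\mathbb EY=\nu>0$ satisfies [13]

$$\|Y\|_{L^s}\le\frac{s}{\log(1+s/\nu)}\le\nu+s.\tag{7}$$

Indeed, combine $Y^s\le(s/(e\xi))^se^{\xi Y}$ with $\mathbb Ee^{\xi Y}\le e^{\nu(e^\xi-1)}$ at $e^\xi=1+s/\nu$.

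Let $D_0$ be the largest number of transmitters sharing a color. Apply (7) to $D/D_0$ conditionally on the transmitter colors, and then to each transmitter color class. This gives

$$\|D\|_{L^s}\le\frac{m_tm_r}{z}+s\|D_0\|_{L^s},\qquad\|D_0\|_{L^s}\le\frac{z^{1/s}s}{\log(1+sz/m_t)}.$$

Consequently,

$$\big(\mathbb E'z^{\beta(\Gamma)}\big)^{1/s}\le1+\frac{ezs^2}{m_tm_r\log(1+sz/m_t)}.$$

If $m_t\le s\sqrt z$, the logarithm is at least $\frac14\log(2z)$, so the denominator is at least $zs^2/4$. Otherwise $m_r\ge m_t>s\sqrt z$. Since $x\log(1+sz/x)$ increases in $x$, the denominator is then at least $zs^2\log2$. In both cases the right side is below 12, and (6) finishes the proof. ∎

**The certificates.** Put $\epsilon=(1-\gamma)^2$, and choose $\eta>0$ with $31\sum_{d\ge1}(e^4\eta)^d\le\epsilon/4$. Let $\mathcal S$ consist of the $n^2$ matrix units, the $2n-1$ indicator matrices of anti-diagonals, and the flat matrix

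$$S_0=\tfrac12U(I+\Sigma/\tau)V^*.$$

Let $K=\lceil\log n\rceil$. For each $1\le d\le K$, choose $m$ with $10K\le s=2md\le12K$. Take $z=\lceil\mu r\rceil$, and choose $\Lambda$ so that $(480/\delta)(126/\sqrt\Lambda)\le\eta/e$. For large $C$, condition (3) implies the hypotheses of Lemma 3. Lemma 2 and Markov's inequality give

$$\Pr\big(\|\mathcal E^dS\|>\eta^d\big)\le ne^{-s}\le n^{-9}.$$

With probability at least $1-n^{-3}$, we therefore have $\|\mathcal E^dS\|\le\eta^d$ for all $S\in\mathcal S$ and all $d\le K$. We work on this event.

The bounds for the matrix units give $\|\mathcal E^dZ\|_{\rm F}\le n^{3/2}\eta^d\|Z\|_{\rm F}$ for all $Z$ and $d\le K$. For $d>K$ and $S\in\mathcal S$, it follows that

$$\|\mathcal E^dS\|\le n^{1/2+(3/2)\lceil d/K\rceil}\eta^d\le(e^4\eta)^d.$$

We may thus define

$$Y_S=\mathcal R\mathcal K\sum_{d\ge0}\mathcal E^dS=\mathcal KS+(\mathcal K-\mathcal I)\sum_{d\ge1}\mathcal E^dS,$$

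where $\mathcal I$ is the identity map. This matrix is supported on $\Omega$. By (K1) and (K3),

$$\mathcal P_TY_S=\mathcal P_TS,\qquad\|Y_S-\mathcal KS\|\le\epsilon/4,\qquad\|Y_S\|\le31.$$

Let $H=Z-X$ and $H^\perp=H-\mathcal P_TH$. Then

$$\langle S,H\rangle=\langle Y_S,\mathcal P_\Omega H\rangle+\langle S-Y_S,H^\perp\rangle.\tag{8}$$

By (K2), $\|2S_0-2Y_{S_0}\|\le\gamma(2-\gamma)+\epsilon/2=1-\epsilon/2$. The directional derivative of the nuclear norm at $X$ along $H$ is $\operatorname{Re}\langle UV^*,H\rangle+\|H^\perp\|_\star$ [14]. Convexity and (8) give

$$\Phi(Z)-\Phi(X)\ge\operatorname{Re}\langle2S_0,H\rangle+\|H^\perp\|_\star\ge\tfrac\epsilon2\|H^\perp\|_\star-62\|\mathcal P_\Omega H\|_\star.$$

Substituting this bound on $\|H^\perp\|_\star$ into (8) shows that, for every $S\in\mathcal S$,

$$|\langle S,H\rangle|\le C\big(\|\mathcal P_\Omega H\|_\star+(\Phi(Z)-\Phi(X))^+\big).$$

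The anti-diagonal indicators give (4). The matrix units show that any feasible $Z$ with $\Phi(Z)\le\Phi(X)$ equals $X$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Use Appendix A with $\gamma=0$, $\mathcal K=\mathcal P_T$, and the unbiased operator $(2n-1)\mathcal P_k$ for an antenna at $k$. This operator vanishes for $k\in\mathbb F\setminus[2n-1]$, so positions can again be summed over $\mathbb F$.

If the $s$ draws contain $v$ distinct labels, then $\iota$ is injective and its image has codimension $c=s-v$. Steps 1, 3 and 4 bound the expected trace by $n\,12^s(\mu r)^c$. It vanishes unless every label is repeated, which forces $c\ge s/2$.

Each draw repeats an earlier label with conditional probability at most $s/M_0$. For $M_0\ge s\mu r$, therefore,

$$\mathbb E\|\mathcal E^dS\|^{2m}\le n\,12^s\sum_{c\ge s/2}\binom sc\Big(\frac{s\mu r}{M_0}\Big)^c\le n\,24^s\Big(\frac{s\mu r}{M_0}\Big)^{s/2}.$$

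For $s\le12K$ and large $C$, this is at most $n(\eta/e)^s$. The certificate argument now applies unchanged. ∎

*Corollary 1.* We use the two-sided large sieve inequality [15]. If $u_k=\sum_pb_pe^{2\pi\mathrm jf_pk}$ has spacing at least $\sigma/n$, then on any integer interval $I$,

$$\Big|\sum_{k\in I}|u_k|^2-|I|\,\|b\|_2^2\Big|\le\frac n\sigma\|b\|_2^2.$$

The ranges of $U$ and $V$ consist of such vectors and their conjugates, respectively. Since $|u_k|^2\le P\|b\|_2^2$, we obtain $1\le\mu\le\sigma/(\sigma-1)<3/2$. With $\delta=(1-3/\sigma)/8$, the edge condition holds for

$$\gamma=\frac{2\delta+2/\sigma}{1-2\delta-1/\sigma}<1.$$

Theorem 1 gives exact recovery.

For one-bit data, an error larger than $\xi$ in either part of $\tilde x_k$ requires one of two intervals of length $\xi$ to contain no dither. This has probability at most $2e^{-w_k\xi/\Delta}$. Thus $\mathbb E|\tilde x_k-x_k|^2\le8\Delta^2/w_k^2$, conditionally on the array.

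Set $E=\mathcal P_\Omega(\hat X-X)$. Since $\Pr(k\in\Omega')\le M_tM_rw_k/n^2$,

$$\mathbb E\|E\|_\star^2\le n\,\mathbb E\|E\|_{\rm F}^2\le16\Delta^2M_tM_r.$$

The matrix $X+E$ is feasible, so $\|\hat X\|_\star-\|X\|_\star\le\|E\|_\star$. Inequality (4) with $\tau=\infty$ and Markov's inequality finish the proof. ∎

## Appendix C: Proof of Theorem 3

*(a)* We use the Dirac comb of [16]. The scene $x_k=\mathbf 1\{P\mid k\}$ has $P$ targets with spacing $1/P$. Assume $M_t\le M_r$. If $M_t>P/2$, then $M_tM_r>P^2/4\ge P\log n$.

Otherwise, condition on the transmitters. The virtual array misses all multiples of $P$ with probability at least

$$(1-M_t/P)^{M_r}\ge e^{-2M_tM_r/P}.$$

On this event, $x$ and $-x$ give identical data. Hence $e^{-2M_tM_r/P}\le2n^{-3}\le n^{-2}$, which proves the claim.

*(b)* Let $h=\lceil4n/P\rceil\le5n/P$ and $k_0=9h<n$. Take

$$x_k=\sum_{|p|<P/2}e^{2\pi\mathrm jp(k-k_0)/n}.$$

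Let $\Pi_0$ be the orthogonal projection onto these frequencies. Let $R$ be the permutation matrix of $j\mapsto k_0-j$ modulo $n$, which commutes with $\Pi_0$. Then $X=n\Pi_0R=nUV^*$ and $UU^*=VV^*=\Pi_0$, so $\mu=1$.

Consider the Hankel matrix $H_{ij}=(h-|i+j-k_0|)^+$. It decomposes as

$$H=\sum_{-h<y\le9h}\phi_y\psi_y^\top,\qquad\phi_y(i)=\mathbf 1\{y\le i<y+h\},\qquad\psi_y(j)=\mathbf 1\{y\le k_0-j<y+h\}.$$

For $0\le y\le8h$ we have $\psi_y=R\phi_y$ and $\|\phi_y\|_2^2=h$. The Fourier sum of an interval at frequency $p/n$ has modulus at most $n/(2|p|)$ for $0<|p|\le n/2$. Therefore

$$\|(I-\Pi_0)\phi_y\|_2^2\le\frac n2\sum_{p>P/2}p^{-2}\le\frac nP\le\frac h4.$$

By the triangle inequality, each of these $8h+1$ terms contributes at most $h/4-3h/4=-h/2$ to $\|H^\perp\|_\star-\langle UV^*,H\rangle$. Each of the other $2h-1$ terms contributes at most $2h$. The total is negative. In particular $\langle X,H\rangle>0$, so $-H$ is a strict descent direction for $\Phi$ for every $\tau$.

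This direction is feasible unless $\Omega'$ meets the interval $(8h,10h)$. That has probability at most $20h^2M_tM_r/n^2\le500M_tM_r/P^2$.

*(c)* Take $X=uu^\top$ with $u=\sqrt\gamma\,\mathbf 1_{[0,h)}+\mathbf 1_{[n_0,n_0+h)}$. The edge condition holds, and $\mu=n\gamma/(h(1+\gamma))$.

Replace the entries $\gamma$ in the top-left $h\times h$ block by 1. This lowers the nuclear norm from $(1+\gamma)h$ to $2\sqrt\gamma\,h$, and it also lowers the Frobenius norm. The block meets $\Omega$ with probability at most $2h^2M_tM_r/n^2\le2M_tM_r/\mu^2$. ∎

## References

[1] A. Eamaz, F. Yeganegi, Y. Hu, S. Sun, and M. Soltanalian, "Automotive radar sensing with sparse linear arrays using one-bit Hankel matrix completion," arXiv:2312.05423, 2023.

[2] S. Sun and Y. D. Zhang, "4D automotive radar sensing for autonomous vehicles: A sparsity-oriented approach," *IEEE J. Sel. Topics Signal Process.*, 2021.

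[3] J.-F. Cai, E. J. Candès, and Z. Shen, "A singular value thresholding algorithm for matrix completion," *SIAM J. Optim.*, 2010.

[4] E. J. Candès and T. Tao, "The power of convex relaxation: Near-optimal matrix completion," *IEEE Trans. Inf. Theory*, 2010.

[5] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[6] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[7] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, 2014.

[8] J. Li, X. Lu, and J. You, "Off-grid point-scatterer localization from sparse limited-aperture data via Hankel completion," arXiv:2609.08665, 2026.

[9] M. Rossi, A. M. Haimovich, and Y. C. Eldar, "Spatial compressive sensing for MIMO radar," *IEEE Trans. Signal Process.*, 2014.

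[10] M. Hügel, H. Rauhut, and T. Strohmer, "Remote sensing via $\ell_1$-minimization," *Found. Comput. Math.*, 2014.

[11] S. Bhojanapalli and P. Jain, "Universal matrix completion," *Proc. ICML*, 2014.

[12] L. Bahl, J. Cocke, F. Jelinek, and J. Raviv, "Optimal decoding of linear codes for minimizing symbol error rate," *IEEE Trans. Inf. Theory*, 1974.

[13] T. D. Ahle, "Sharp and simple bounds for the raw moments of the binomial and Poisson distributions," *Statist. Probab. Lett.*, 2022.

[14] G. A. Watson, "Characterization of the subdifferential of some matrix norms," *Linear Algebra Appl.*, 1992.

[15] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.*, 1974.

[16] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, 2006.
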